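# The Optimal Spike Separation for Convex Blind De-convolution of Filtered Sparse Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $x$ be the output of an unknown autoregressive filter of order $p$, with poles of modulus at most $\rho<1$, driven by at most $k\ge2$ spikes. Saligrama and Zhao proposed a linear program that recovers the filter and the spikes. Their analysis needs a separation between spikes that diverges as $\rho\to1$ and as the dynamic range grows. How much separation does the program require? For noiseless data, and a record that continues for $Cp\min\{p,1/(1-\rho)\}$ samples after the last spike, we show that the worst-case answer is
$$\Theta\Big(p\cdot\min\Big\{\log k,\ p,\ \frac1{1-\rho}\Big\}\Big).$$
At a large constant times this separation, recovery is exact for arbitrary amplitudes. It holds from the samples themselves, and with high probability from sufficiently many Gaussian projections or random Toeplitz measurements. At a small constant times it, we construct positive, equally spaced spikes on which the program fails for every sensing matrix. No convex penalty that is invariant under permutations and sign changes improves the order. If the record may end at a spike, the term $\log k$ drops out of the minimum.

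## 1 Introduction

Seismic traces, neuronal recordings and radiation detector outputs are often modeled as a sparse train $u$ passed through an unknown filter. For an all-pole filter of order $p$, Saligrama and Zhao [1] proposed to minimize the $\ell_1$ norm of the input jointly over the input and the filter coefficients. This is a linear program, and it can be run on compressed measurements.

Their Theorem 1 assumes that the impulse response is bounded by $M\rho^t$ and that the spike magnitudes lie in $[\beta_{\min},\beta_{\max}]$. It also assumes that the spikes are more than
$$l=p+\frac{\log\frac2{1-\rho}+p\log\frac{6M\beta_{\max}}{\beta_{\min}}}{\log(1/\rho)}\ \ge\ \frac p{1-\rho}$$
samples apart, so that each pulse dies out before the next begins. An example with one pole and two adjacent spikes shows that some separation is needed.

This paper determines how far the separation can be reduced, up to absolute constants. Put
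$$\kappa=\log(ek),\qquad \tau=\min\Big\{p,\frac1{1-\rho}\Big\},\qquad \ell=\min\{\kappa,\tau\}.$$
For noiseless data, the worst-case threshold has order $p\ell$ when the record has a quiet ending of length $Cp\tau$, and order $p\tau$ otherwise. The amplitudes play no role, and the pulses need not die out between spikes.

The number of spikes does play a role. With a quiet ending, any train of $p^{10}$ spikes is recovered at separation $O(p\log p)$, whatever the stable filter. Some exponentially long trains need separation $\Omega(p^2)$.

### 1.1 Comparison with Earlier Work

Without compression, the program of [1] is $\ell_1$ linear prediction, which is used in speech processing [2]. Sun and Donoho [3] prove exact recovery by $\ell_1$ inverse filtering for Bernoulli–Gaussian inputs. Our inputs are deterministic. Yalcin, Zhang, Lavaei and Arcak [4] treat fully observed state-space systems with periodically spaced disturbances. Their sufficient conditions relate the spacing to the eigenvalues, and in the first-order case they allow arbitrary amplitudes.

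The scale $p^2$ is familiar in approximation theory. Improving on Halász, Kós [5] proved $|f(0)|\le Cp^2\|f\|_{L^1[0,1]}$ for sums of $p$ exponentials whose exponents have nonnegative real part; see also Erdélyi [6]. This inequality suggests that separation $Cp^2$ suffices, and our Lemma 7 is a discrete construction in its spirit.

An argument that bounds the error at a spike by the samples just before it cannot reach $p\log k$, as Proposition 5 shows. The main contribution here is that regime, together with the matching lower bound in all three regimes. We are not aware of an earlier result of either kind.

### 1.2 Our Approach

A wrong filter replaces $u$ by $Ru$, where $R$ is rational of degree at most $p$ and $R(0)=1$. The classical argument of Szegő shows that such an $R$ cannot shrink a signal with flat spectrum. The spectrum of a separated train is nearly flat, in the sense that each zero or pole of $R$ gains at most $\kappa/\Delta$ in the logarithmic mean, where $\Delta$ is the separation. This is the source of $p\log k$. We transfer the estimate from $\ell_2$ to $\ell_1$ with two filters that annihilate the poles, one short and two-sided, the other long and causal.

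For the lower bound we look for an $R$ that nearly cancels every slowly modulated periodic train. If there were none, duality would give a bounded, almost periodic sequence whose generating function has a $p$-fold zero near $1$. We rule this out with two Poisson integrals. The second follows the method of Borwein, Erdélyi and Kós [7, 8] for power series with bounded coefficients.

Section 2 fixes the model and Section 3 states the two main theorems. Section 4 treats other penalties and records that end at a spike. Sections 5 and 6 contain the proofs of the main theorems.

## 2 Problem Set-up

We identify a sequence $(v_t)$ with its generating function $\sum_tv_tz^t$, so that products are convolutions. The norms $\|v\|_1,\|v\|_2$ are those of the coefficient sequence. We write $[v]\in\mathbb R^n$ for the restriction of $v$ to $0\le t<n$, extended by zero when it is filtered.

The model is
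$$x=u/A,\qquad A(z)=\prod_{i=1}^p(1-\alpha_iz),$$
where $A$ has real coefficients and $u\in\mathbb R^n$. Let $\mathcal Q$ be the set of real polynomials $Q$ with $Q(0)=1$ and $\deg Q\le p$. For an $m\times n$ matrix $\Phi$, the program of [1] is
$$\min_{u'\in\mathbb R^n,\ Q\in\mathcal Q}\ \|u'\|_1\quad\text{subject to}\quad \Phi u'=\Phi[Qx].\tag{LP}$$
Its data are the vectors $\Phi[z^jx]$, $0\le j\le p$. The choice $\Phi=\mathrm{Id}$ is the uncompressed problem. We also consider both sensing schemes of [1].

### 2.1 Toeplitz Matrices

Here $\Phi_{ij}=g_{i-j}$, with independent uniform signs $g_s$. The data of (LP) can be computed from $m+p$ consecutive entries of $g[x]$ and the last $p$ samples of $x$. This makes $m+2p$ measurements.

The matrix displayed in [1] has a triangle of zeros in its upper right corner. Its last column then has a single nonzero entry, which obstructs the restricted isometry property. We fill in the triangle. The lower bounds hold for either version.

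### 2.2 Random Projections

Here $\Phi$ has independent $\mathcal N(0,1)$ entries. The data of (LP) amount to $m(p+1)$ measurements.

**Notation.** The unit circle is $\mathbb T$, the support of $u$ is $I$, and
$$\mathcal V=\{Q/A-1:\ Q\in\mathcal Q\}.$$
This is a real vector space of dimension $p$. The residual of $Q$ is $Qx=(1+f)u$, where $f=Q/A-1\in\mathcal V$.

## 3 The Separation Threshold for $\ell_1$-minimization

The recovery theorem uses the following assumptions, in which $C$ is a sufficiently large absolute constant.

1. **Poles.** $|\alpha_i|\le\rho$ for all $i$, where $0<\rho<1$.
2. **Spikes.** The train $u$ has between $1$ and $k$ nonzero entries, of arbitrary signs and sizes. Any two are at least $\Delta$ apart, and the first occurs before time $n-p$.
3. **Separation.** At least one of the following holds:
   - (3a) $\Delta\ge Cp\ell$, and no spike occurs after time $n-Cp\tau$;
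   - (3b) $\Delta\ge Cp\tau$.

**Theorem 1.** *Under assumptions 1–3, $(u,A)$ is the unique minimizer of (LP) in each of the following cases.*

- *(i) $\Phi=\mathrm{Id}$.*
- *(ii) $\Phi$ is Gaussian and $m\ge C(k\log n+p)$. The conclusion holds for each fixed $(u,A)$ with probability at least $1-1/n$.*
- *(iii) $\Phi$ is the Toeplitz matrix of Section 2.1 and $Ckp\tau\log^4n\le m\le n$. With probability at least $1-1/n$, the conclusion holds for all admissible $(u,A)$ simultaneously.*

Since $p\tau\le l$, condition (3b) already improves the separation of [1], up to the constant. The next theorem shows that (3a) is optimal.

**Theorem 2.** *There are absolute constants $c,\ell_0>0$ with the following property. For all $p\ge1$, $k\ge2$ and $0<\rho<1$, there are a filter $A$ satisfying assumption 1 and a train $u$ of at most $k$ positive spikes, equally spaced at a distance $\Delta\ge cp\ell$, such that $(u,A)$ is not a minimizer of (LP). This holds for every record length $n$ that contains the spikes and for every $\Phi$.*

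*If $\ell\ge\ell_0$, one can take*
$$A=(1-\alpha z)^p,\qquad u=1+z^\Delta+\dots+z^{(k-1)\Delta},$$
*with $0<\alpha\le\rho$. The optimal value of (LP) is then less than $\|u\|_1/2$.*

The examples come from the following lemma, proved in Section 6.

**Lemma 3.** *Let $0<\gamma\le\frac12$ and $A=(1-(1-\gamma)z)^p$. Suppose that*
$$p\ge10^6/\gamma,\qquad \log K\ge3000/\gamma,\qquad 1\le\Delta\le p/(288\gamma).$$
*Then there are $Q\in\mathcal Q$ and real summable sequences $R_0,R_1$, supported on $t\ge0$, with*
$$Q/A=R_0+(1-z^\Delta)R_1,\qquad \|R_0\|_1+\|R_1\|_1/K<\tfrac12 .$$

**Remark 3.1.** Theorem 2 is a limitation of the convex program. If $\Delta>p$, the $p+1$ samples of $x$ starting at the first spike determine $1/A$ modulo $z^{p+1}$, and hence determine $A$. The bad trains have constant sign, the pattern found to be harder in the noisy experiment of [1].

**Remark 3.2.** The results concern orders of growth, and the constants in the proofs are very large. We do not claim that the measurement counts, or the length of the quiet ending in (3a), are optimal.

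## 4 Extensions

Both extensions follow from Lemma 3. The parameter choices are those of Section 6.1.

### 4.1 Other Convex Penalties

Call a convex function $J:\mathbb R^n\to\mathbb R$ *symmetric* if it is invariant under permutations and sign changes of the coordinates. Examples are all $\ell_q$ norms with $q\ge1$, sums of Huber losses, and sorted $\ell_1$ norms. One instance defeats all of them.

**Theorem 4.** *For all $p\ge1$, $k\ge2$ and $0<\rho<1$, there are a filter $A$ satisfying assumption 1, a train $u$ of at most $k$ positive spikes with spacing $\Delta\ge cp\ell$, and $Q\in\mathcal Q\setminus\{A\}$ such that*
$$J([Qx])\le J(u)$$
*for every $n$ containing the spikes and every symmetric convex $J$. Thus $(u,A)$ is never the unique minimizer of (LP) with $J$ in place of $\|\cdot\|_1$. If $\ell\ge\ell_0$, then $J([Qx])\le J(u/2)$.*

*Proof.* Let $\mathcal K$ be the convex hull of the signed permutations of $u$. For $0\le\lambda\le1$ we have $J\le J(\lambda u)\le J(u)$ on $\lambda\mathcal K$. The set $\mathcal K$ is closed under shrinking coordinates.

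If $\ell<\ell_0$, take $u=A=1+\rho^pz^p$ and $Q=1$. Then $[Qx]=1\in\mathcal K$.

Otherwise take $A,\Delta,Q$ as in Section 6.1, where $K=k/4$, and let
$$u=\sum_{j=1}^k\min\{j,k+1-j\}\,z^{(j-1)\Delta}.$$
Each $[z^tu]$ with $t\ge0$ lies in $\mathcal K$. We have $\|u\|_1\ge k(k+1)/4$ and $n\ge k+1$. Averaging over permutations therefore shows that $\mathcal K$ contains every vector with at most $k+1$ nonzero entries of modulus at most $k/4$.

The sequence $(1-z^\Delta)u$ has at most $k+1$ nonzero entries, each of modulus $1$. Hence $[z^t(1-z^\Delta)u]\in K^{-1}\mathcal K$, and
$$[Qx]=[R_0u]+[R_1(1-z^\Delta)u]\in\big(\|R_0\|_1+\|R_1\|_1/K\big)\mathcal K\subset\tfrac12\mathcal K.$$
In particular $Q\ne A$. ∎

### 4.2 Records That End at a Spike

Without a quiet ending, condition (3b) is optimal even for two spikes.

**Proposition 5.** *For all $p\ge1$ and $0<\rho<1$, there are $A$ and $u$ satisfying assumptions 1 and 2, with two spikes at times $0$ and $n-1\ge cp\tau$, such that $(u,A)$ is not a minimizer of (LP) for any $\Phi$.*

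*Proof.* If $\tau<\ell_0$, take $u=A=1+\rho^pz^p$ and $n=p+1$. Then $Q=1$ has residual of norm $1<\|u\|_1$.

Otherwise apply Lemma 3 with $\gamma=10^6/\tau$, $\Delta=\lfloor p/(288\gamma)\rfloor$ and $K$ large. Put $f=Q/A-1$ and
$$f'_t=\sum_{j\ge0}f_{t+j\Delta}\quad(t\ge1),\qquad f'_0=0.$$
For this $A$, the space $\mathcal V$ consists of the sequences $\pi(t)(1-\gamma)^t$ on $t\ge1$, with $\pi$ a polynomial of degree less than $p$. So $f'\in\mathcal V$.

Sum the coefficients of $Q/A$ over each residue class modulo $\Delta$. The term $(1-z^\Delta)R_1$ contributes nothing, and so
$$|f'_1|+\dots+|f'_{\Delta-1}|+|1+f'_\Delta|\le\|R_0\|_1<\tfrac12.$$
For $u=1+z^\Delta$ and $n=\Delta+1$, the feasible residual $[(1+f')u]$ has norm less than $3/2<\|u\|_1$. ∎

## 5 Proof of Theorem 1

Fix
$$\epsilon=10^{-6},\qquad L=\lceil2p\tau/\epsilon^2\rceil,\qquad D=\lceil2p\kappa/\epsilon^2\rceil.$$
For large $C$, assumption 3 places us in one of two cases:

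- **Long gaps:** $\Delta>4L$.
- **Short gaps:** $D\le L$, $\Delta>4D$, and all spikes precede time $n-2L$.

We begin with an $\ell_2$ estimate that contains the main idea.

### 5.1 Quadratic Case

Define a probability measure on $\mathbb T$ by
$$d\mu=\frac{|u(e^{i\theta})|^2}{\|u\|_2^2}\,\frac{d\theta}{2\pi}.$$
Its moments are $\int z^t\,d\mu=\|u\|_2^{-2}\sum_su_su_{s+t}$, and they vanish for $0<|t|<\Delta$. Thus, if $2D<\Delta$ and $\psi$ is supported in $[-D,D]$,
$$\int\psi\,d\mu=\psi_0,\qquad\int|\psi|^2d\mu=\|\psi\|_2^2.\tag1$$

**Lemma 6.** *If $Q,Q'\in\mathcal Q$ and $Q'$ has no zero in the closed unit disc, then*
$$\int\log|Q/Q'|\,d\mu\ge-2p\kappa/\Delta.$$

*Proof.* Let $t_1<t_2<\cdots$ be the spike times, so that $t_{i+h}-t_i\ge h\Delta$. For $|\beta|<1$, expanding the logarithm and applying Cauchy–Schwarz gives
$$\Big|\int\log|1-\beta z|\,d\mu\Big|\le\frac1{\|u\|_2^2}\sum_{h=1}^{k-1}\frac1{h\Delta}\sum_i|u_{t_i}u_{t_{i+h}}|\le\frac\kappa\Delta.$$
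The bound extends to $|\beta|=1$ by continuity. For $|\beta|>1$ we have $|1-\beta z|=|\beta|\,|1-z/\bar\beta|$ on $\mathbb T$, so the integral is still at least $-\kappa/\Delta$. Sum over the linear factors of $Q$ and $Q'$. ∎

By Jensen's inequality, $\|Qx\|_2\ge e^{-2p\kappa/\Delta}\|u\|_2$ for every $Q\in\mathcal Q$. So no wrong filter reduces the total energy appreciably once $\Delta\gg p\kappa$. Exact recovery needs a counterpart in $\ell_1$, on a finite record and for arbitrary amplitudes.

### 5.2 General Case

We first construct the two annihilating filters.

**Lemma 7 (causal filter).** *There are $A'\in\mathcal Q$, with no zero in the closed unit disc, and a real polynomial $\Pi$ divisible by $A'$, such that $B=\Pi A/A'$ satisfies $B(0)=1$, $\deg B\le L-p$, and*
$$|\Pi-1|\le\epsilon,\qquad|B|\le e^{2\epsilon}\qquad\text{on }\mathbb T.$$
*Consequently $\|B-1\|_2\le3\sqrt\epsilon$, and $Bf$ is supported in $[1,L]$ for every $f\in\mathcal V$.*

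*Proof.* Let $r=e^{-\epsilon/p}$ and $A'(z)=A(rz)$. For $|\zeta|\le1$ we have
$$|1-r\zeta|=|(1-r)+r(1-\zeta)|\ge r|1-\zeta|,$$
because $\operatorname{Re}(1-\zeta)\ge0$. Hence $|A/A'|\le e^\epsilon$ on $\mathbb T$.

The numbers $\beta_i=r\alpha_i$ satisfy $|\beta_i|\le e^{-\epsilon/\tau}$. With $\nu=\lceil3\tau/\epsilon\rceil$ we get $|\beta_i|^\nu\le1/16$. Let
$$W(\zeta)=\prod_i(1-\beta_i^\nu\zeta),$$
and let $T$ be the Taylor polynomial of $1/W$ of degree $p+7$. We have $|1/W|\le2^p$ for $|\zeta|\le8$, and $|W|\le2^p$ on $\mathbb T$. Cauchy's estimates give
$$|WT-1|\le4^p\,8^{-p-7}\le\epsilon\qquad\text{on }\mathbb T.$$

Put $\Pi(z)=W(z^\nu)T(z^\nu)$. It is real, it is divisible by $A'$, and its degree is at most $\nu(2p+7)\le L-p$. The bound on $|B|$ follows, and
$$\|B-1\|_2^2=\|B\|_2^2-1\le e^{4\epsilon}-1\le9\epsilon.$$
Finally, for $f=Q/A-1$ we have $Bf=(\Pi/A')(Q-A)$. ∎

**Lemma 8 (two-sided filter).** *There is a real Laurent polynomial $F$, with $0\le F\le1$ on $\mathbb T$ and $\|F-1\|_2^2\le\epsilon^2/\kappa$, such that $F$ and all $Ff$, $f\in\mathcal V$, are supported in $[-D,D]$.*

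*Proof.* Let $D_0=D-p\ge p\kappa/\epsilon^2$. Take an orthonormal basis $P_1,\dots,P_N$ of the real polynomials of degree at most $D_0$ that are divisible by $A$. Then $N\ge D_0+1-p$. Put
$$F(z)=\frac1{D_0+1}\sum_jP_j(z)P_j(1/z).$$
Bessel's inequality gives $0\le F\le1$ on $\mathbb T$. The mean of $1-F$ is at most $p/(D_0+1)$, and this also bounds the mean of $(1-F)^2$. The Laurent polynomial $F/A$ is supported in $[-D_0,D_0]$, which gives the last claim. ∎

With short gaps, $F$ denotes this filter. With long gaps, we set $F=B$. In both cases $|F|\le2$ on $\mathbb T$, $\|F-1\|_2\le3\sqrt\epsilon$, and each shift of $F-1$ meets $I$ at most once.

With short gaps, $Ffu$ consists of disjoint scaled copies of $Ff$, one around each spike. The next lemma shows that the central coefficient of $Ff$ is small.

**Lemma 9.** *With short gaps, every $f\in\mathcal V$ satisfies*
$$|(Ff)_0|\le15\sqrt\epsilon\,\Big(\|Ff\|_2+\frac{\|Bfu\|_2}{\|u\|_1}\Big).$$

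*Proof.* Assume $f\ne0$ and write $\varphi=Ff$. Multiply $f$ by a real scalar so that the expression in parentheses equals $\sqrt\epsilon$ and $\varphi_0\le0$. We must show that $\varphi_0\ge-15\epsilon$.

Write $1+f=Q/A$ with $Q\in\mathcal Q$, and put $X=|B(1+f)|=|\Pi Q/A'|$ on $\mathbb T$. Lemmas 6 and 7 give
$$\int\log X\,d\mu\ge\log(1-\epsilon)-2p\kappa/\Delta\ge-3\epsilon.\tag2$$
We bound the same integral from above. Let $\Omega=\{z\in\mathbb T:|1-F|>\frac12\}$. By (1) and Lemma 8, $\mu(\Omega)\le4\epsilon^2/\kappa$.

*Outside $\Omega$* we have $|f|\le2|\varphi|$ and $|f-\varphi|\le2|1-F||\varphi|$. Since $\log|1+f|\le\operatorname{Re}f+|f|^2/2$,
$$\log X\le2\epsilon+\operatorname{Re}\varphi+2|1-F||\varphi|+2|\varphi|^2.$$
The right side is nonnegative on $\Omega$, so we may integrate it over all of $\mathbb T$. Using (1), $\|\varphi\|_2\le\sqrt\epsilon$ and $\|1-F\|_2\le\epsilon$, we obtain
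$$\int_{\mathbb T\setminus\Omega}\log X\,d\mu\le\varphi_0+4\epsilon+2\epsilon^{3/2}\le\varphi_0+5\epsilon.\tag3$$

*On $\Omega$* a crude bound is enough. Since $\|u\|_1\le\sqrt k\,\|u\|_2$,
$$\|X\|_{L^2(\mu)}\le2+\|Bfu\|_2/\|u\|_2\le3\sqrt k.$$
The inequality $\log X\le\log\sqrt k+X/\sqrt k$ and Cauchy–Schwarz give
$$\int_\Omega\log X\,d\mu\le\frac\kappa2\,\mu(\Omega)+3\sqrt{\mu(\Omega)}\le7\epsilon.\tag4$$
Combining (2), (3) and (4) yields $\varphi_0\ge-15\epsilon$. ∎

We can now prove a null space inequality.

**Lemma 10.** *Let $f\in\mathcal V$, $v=[fu]$ and $w\in\mathbb R^n$. Put*
$$\mathcal E=\max\{\|F(w-v)\|_2,\ \|B(w-v)\|_2\}.$$
*Then*
$$\|w_I\|_1\le\tfrac18\|w\|_1+2\sqrt k\,\mathcal E.$$

*Proof.* Write $w=Fv+F(w-v)-(F-1)w$. Each shift of $F-1$ meets $I$ at most once, so
$$\|w_I\|_1\le\|(Fv)_I\|_1+\sqrt k\,\mathcal E+3\sqrt\epsilon\,\|w\|_1.\tag5$$
With long gaps, $Fv=Bv$ agrees with $(Bf)u$ before time $n$. It vanishes on $I$ because $Bf$ is supported in $[1,L]$. This finishes that case.

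With short gaps, put $\varphi=Ff$ and consider the disjoint windows $U_t=t+[-D,D]$, $t\in I$. They end before time $n-D$, so on $U_t$ we have $Fv=\varphi u=u_tz^t\varphi$. Hence $\|(Fv)_I\|_1=|\varphi_0|\,\|u\|_1$. Each shift of $F$ meets at most one window, so
$$\|\varphi\|_2\|u\|_1=\sum_{t\in I}\|(Fv)_{U_t}\|_2\le\sum_{t\in I}\|(Fw)_{U_t}\|_2+\sqrt k\,\mathcal E\le2\|w\|_1+\sqrt k\,\mathcal E.$$
The sequence $Bfu$ is supported in $[0,n)$, where it agrees with $Bv$. Therefore
$$\|Bfu\|_2\le\|Bv\|_2\le2\|w\|_1+\mathcal E.$$
Lemma 9 now gives
$$\|(Fv)_I\|_1\le15\sqrt\epsilon\,\big(4\|w\|_1+2\sqrt k\,\mathcal E\big).$$
Insert this in (5) and use $\sqrt\epsilon=10^{-3}$. ∎

### 5.3 The Three Measurement Models

Let $(u+w,Q)$ be feasible for (LP), with $\|u+w\|_1\le\|u\|_1$. Put $f=Q/A-1$ and $v=[fu]$. Then
$$\Phi(w-v)=0,\qquad\|w_I\|_1\ge\tfrac12\|w\|_1.\tag6$$
It suffices to show that $w=v=0$. Indeed, if $Q\ne A$, then $fu$ has a nonzero coefficient at most $p$ steps after the first spike, so $v\neq0$.

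**(i) No compression.** Here $w=v$ and $\mathcal E=0$. Lemma 10 and (6) force $w=0$.

**(ii) Gaussian projections.** Put $d=w-v$, so that $\mathcal E\le2\|d\|_2$. Lemma 10 and (6) give $\|w\|_1\le11\sqrt k\,\|d\|_2$. It is therefore enough to show that $d=0$.

Let $V=\{[fu]:f\in\mathcal V\}$. If $d\ne0$, then $d/\|d\|_2$ lies in both $\ker\Phi$ and the closed set
$$\mathcal S=\{w'-v':\ v'\in V,\ \|w'\|_1\le11\sqrt k,\ \|w'-v'\|_2=1\}.$$
Let $P_V$ be the orthogonal projection onto $V$, and let $\xi$ be a standard Gaussian vector. For a point of $\mathcal S$,
$$\langle\xi,w'-v'\rangle=\langle P_V\xi,w'-v'\rangle+\langle\xi-P_V\xi,w'\rangle.$$
Thus
$$\omega:=\mathbb E\sup_{s\in\mathcal S}\langle\xi,s\rangle\le\sqrt p+11\sqrt{2k\log2n}.$$
By Gordon's theorem [9] and Gaussian concentration, if $\sqrt{m-1}>\omega$ then $\ker\Phi$ meets $\mathcal S$ with probability at most $\exp(-(\sqrt{m-1}-\omega)^2/2)$. This is at most $1/n$ for large $C$.

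**(iii) Toeplitz measurements.** Define
$$\Psi_{ij}=\frac{g_{i-j}}{\sqrt{m-2L}},\qquad L\le i<m-L,\quad -L\le j<n+L.$$
This matrix uses the same signs as $\Phi$. Since convolutions commute, $\Phi(w-v)=0$ implies $\Psi E(w-v)=0$ for every filter $E$ supported in $[-L,L]$.

Krahmer, Mendelson and Rauhut [10, Theorem 1.1] prove the following. Take $m'$ fixed rows of an $n'\times n'$ circulant matrix of independent uniform signs, scaled by $1/\sqrt{m'}$. If $m'\ge C'S\log^2S\log^2n'$, then with probability at least $1-(n')^{-\log n'\log^2S}$ this matrix preserves the squared norm of every $S$-sparse vector within a factor in $[\frac12,\frac32]$.

The matrix $\Psi$ is a column submatrix of such a matrix, with $n'=n+m-1$ and $m'=m-2L$. So with probability at least $1-1/n$ it has this property for
$$S=(1601k+1)(2L+1).$$
This event does not depend on $(u,A)$.

Following the standard argument [11], split $w=w^0+w^1+\cdots$ into blocks of $1600k$ entries, in decreasing order of magnitude. Then
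$$\sum_{j\ge1}\|w^j\|_2\le\frac{\|w\|_1}{40\sqrt k}.$$
Let $E\in\{F,B\}$. The sequence $Ev$ equals $(Ef)u$ before time $n-L$ and vanishes from time $n+L$ on. It is therefore supported in $(I\cup\{n\})+[-L,L]$. So $E(w^0-v)$ and all $Ew^j$ are $S$-sparse, and
$$\|E(w^0-v)\|_2\le\sqrt2\,\Big\|\sum_{j\ge1}\Psi Ew^j\Big\|_2\le2\sqrt3\sum_{j\ge1}\|w^j\|_2\le\frac{\|w\|_1}{10\sqrt k}.\tag7$$

Apply Lemma 10 to $w^0$. Every entry of $w-w^0$ has modulus at most $\|w\|_1/(1600k)$, so
$$\|w_I\|_1\le\Big(\frac18+\frac15+\frac1{1600}\Big)\|w\|_1.$$
By (6), $w=0$. Then (7) gives $Bv=0$, and hence $v=0$. ∎

## 6 Proof of Theorem 2

### 6.1 The Examples

Take $\ell_0=2\cdot10^6$ and $c=10^{-9}$. The pair $([Qx],Q)$ is feasible for every $\Phi$. So it suffices to find $Q\in\mathcal Q$ with $\|Qx\|_1<\|u\|_1$.

If $\ell<\ell_0$, take $u=A=1+\rho^pz^p$. Its poles have modulus $\rho$, and the spacing is $p\ge cp\ell$. Since $x=1$, the choice $Q=1$ works.

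If $\ell\ge\ell_0$, put
$$\gamma=10^6/\ell,\qquad\alpha=1-\gamma,\qquad K=k/4,\qquad\Delta=\lfloor p/(288\gamma)\rfloor.$$
Then $\alpha\le\rho$ and $\Delta\ge\max\{2,cp\ell\}$. Also $p\ge\ell=10^6/\gamma$ and $\log K\ge\ell-3\ge3000/\gamma$, so Lemma 3 applies. For $u=\sum_{j<k}z^{j\Delta}$ we have $(1-z^\Delta)u=1-z^{k\Delta}$. Therefore
$$\|Qx\|_1\le k\|R_0\|_1+2\|R_1\|_1<k/2.$$
It remains to prove the lemma.

### 6.2 Proof of Lemma 3

Write $\alpha=1-\gamma$, and suppose that the conclusion fails.

**Step 1: a dual sequence.** On real summable sequences supported on $t\ge0$, define the seminorm
$$\mathcal N(R)=\inf\{\|R_0\|_1+\|R_1\|_1/K:\ R=R_0+(1-z^\Delta)R_1\}.$$
By assumption, $\mathcal N(1+f)\ge\frac12$ for all $f\in\mathcal V$. The Hahn–Banach theorem gives a linear functional that is dominated by $\mathcal N$, vanishes on $\mathcal V$, and equals $\frac12$ at $1$. Since $\mathcal N\le\|\cdot\|_1$, it is represented by a sequence $(\eta_t)_{t\ge0}$, and
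$$\eta_0=\tfrac12,\qquad|\eta_t|\le1,\qquad|\eta_{t+\Delta}-\eta_t|\le1/K.$$

The space $\mathcal V$ contains
$$\frac{z^j}{(1-\alpha z)^j}=\sum_{t\ge j}\binom{t-1}{j-1}\alpha^{t-j}z^t,\qquad1\le j\le p.$$
Hence $H(z)=\sum_{t\ge1}\eta_tz^t$ has a zero of order at least $p$ at $\alpha$.

Define the polynomial $P(\zeta)=\sum_{j=0}^{\Delta-1}\eta_{\Delta-j}\zeta^j$. It satisfies
$$|P(0)|\ge\tfrac14,\qquad|P(\zeta)|\le\frac1{1-|\zeta|}\quad(|\zeta|<1).\tag8$$
Comparing coefficients gives, for $0<|z|<1$,
$$P(1/z)=(z^{-\Delta}-1)H(z)-\sum_{t\ge1}(\eta_{t+\Delta}-\eta_t)z^t.\tag9$$
We will show that $P$ is too small near $1$ for (8) to hold.

**Step 2: using the multiple zero.** Let $|z-1|\le\gamma$ and $\delta=1-|z|>0$, so that $\delta\le\gamma$. On the disc of radius $r=1-\delta/2$ we have $|H|\le2/\delta$. The Schwarz lemma gives
$$|H(z)|\le\frac2\delta\,|b|^p,\qquad b=\frac{r(z-\alpha)}{r^2-\alpha z}.$$
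Moreover,
$$1-|b|^2=\frac{(r^2-\alpha^2)(r^2-|z|^2)}{|r^2-\alpha z|^2}\ge\frac{(\gamma/2)(\delta/2)}{(3\gamma)^2}=\frac\delta{36\gamma}.$$
Thus $|b|^p\le e^{-p\delta/(72\gamma)}$, while $|z|^{-\Delta}\le e^{2\Delta\delta}\le e^{p\delta/(144\gamma)}$. By (9),
$$|P(1/z)|\le\frac1\delta\Big(4e^{-p\delta/(144\gamma)}+\frac1K\Big).\tag{10}$$

**Step 3: smallness on a disc around $1$.** Consider the circle $z=1-\gamma e^{i\theta}$. Using (10) where $|z|<1$ and (8) where $|z|>1$, we get
$$|P(1/z)|\le\frac5{\big||z|-1\big|}$$
at all but two points of this circle.

For $|\theta|\le\frac12$ we have $\delta\ge\gamma/2$. On this arc, (10) improves the bound by the factor
$$\max\{e^{-p/288},1/K\}\le e^{-3000/\gamma}.$$

On the whole circle,
$$\gamma\ge\big||z|-1\big|\ge\gamma\,|2\cos\theta-\gamma|/3.$$
The function $\log|2\cos\theta-\gamma|$ has mean zero, because both roots of $\zeta^2-\gamma\zeta+1$ lie on $\mathbb T$. So $\log\big(\gamma/\big||z|-1\big|\big)$ is nonnegative and has mean at most $\log3$.

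At a point $z_0$ with $|z_0-1|\le\gamma/2$, the Poisson kernel of this circle lies between $\frac13$ and $3$. Subharmonicity of $\log|P(1/z)|$ gives
$$\log|P(1/z_0)|\le\log\frac5\gamma+3\log3-\frac1{6\pi}\cdot\frac{3000}\gamma\le-\frac{140}\gamma.\tag{11}$$
Here we used $\log(135/\gamma)\le3/\gamma$ for $\gamma\le\frac12$.

**Step 4: propagation to the origin.** Consider the circle $\zeta=\frac14+\frac34e^{i\theta}$. Its Poisson kernel at $0$ lies between $\frac12$ and $2$. On it,
$$1-|\zeta|\ge\tfrac3{16}(1-\cos\theta).$$
The mean of $\log(1-\cos\theta)$ is $-\log2$. So the nonnegative function $\log\frac1{1-|\zeta|}$ has mean at most $\log\frac{32}3$.

For $|\theta|\le\gamma/3$ we have $|\zeta-1|\le\gamma/4$, and hence $|1/\zeta-1|\le\gamma/2$. Use (11) on this arc and (8) on the rest of the circle. Then
$$\log|P(0)|\le2\log\frac{32}3-\frac12\cdot\frac\gamma{3\pi}\cdot\frac{140}\gamma<-2.$$
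This contradicts $|P(0)|\ge\frac14$. Lemma 3 and Theorem 2 follow. ∎
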